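# The Exact Regularity of the Value Function in the Sum-of-Ratios Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixing the denominators turns the minimization of a convex function plus $p$ convex-concave ratios into a convex program. Freund and Jarre based a global method on Lipschitz bounds for the optimal value $q$ of this program. We determine how much more regularity $q$ has, for every $p$ and on compact convex sets of strictly feasible parameters. Locally, a continuous function occurs as $q$ if, and only if, its third differences are bounded by second differences of a convex function. Thus $q$ need not be a difference of convex functions, and it may be nowhere twice differentiable. However, $q$ is always within $\epsilon$ of a difference of convex functions with Lipschitz constants $\mathcal O(\log(1/\epsilon))$. If independent uniform random constants are added to the numerators, the expected number of disjoint wells of $q$ deeper than $\epsilon$ is $\mathcal O(\log^p(1/\epsilon))$. One example with $2p$ variables shows that both orders are sharp. The main tool is a theorem stating that a bounded monotone map on an open subset of $\mathbb R^p$ is locally dominated by the gradient of a convex function.

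**Key words:** Fractional programming, Sum of ratios, Value function, D.c. function, Saddle function, Monotone map

## 1. Introduction

Many methods of global optimization isolate a few parameters that are responsible for the lack of convexity and eliminate all other variables by convex programming. What such a method can achieve depends on the function of the parameters that remains.

Sums of ratios are a standard case. Their minimization is $\mathcal{NP}$-hard (Matsui, 1996; Freund and Jarre, 2001), although approximation schemes exist for a fixed number of positive linear ratios (Depetrini and Locatelli, 2011). Freund and Jarre (2001) reduce a problem with $p$ ratios to the minimization of a function $q$ of $p$ variables, and they prove Lipschitz bounds for $q$. They show by an example that $q$ can be irregular, whereas $q$ appeared unimodal in their experiments with random data. In this paper we find out exactly which functions $q$ can occur.

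The problem under study is

$$\text{minimize}\quad h(x)+\sum_{j=1}^p\frac{f_j(x)}{g_j(x)}\qquad\text{subject to}\quad x\in\mathcal S. \tag{1}$$

Every instance of (1) is understood to satisfy the following condition.

ASSUMPTION 1. *The set $\mathcal S\subset\mathbb R^n$ is nonempty, compact, and convex. On $\mathcal S$, all functions are continuous, $h$ is convex, each $f_j$ is convex and nonnegative, and each $g_j$ is concave and positive.*

With vector inequalities read componentwise, the *value function* of Freund and Jarre is

$$q(r):=\min\Big\{h(x)+\sum_{j=1}^p\frac{f_j(x)}{r_j}\ \Big|\ x\in\mathcal S,\ g(x)\geqslant r\Big\}. \tag{2}$$

We consider it on the open convex set of strictly feasible parameters,

$$\mathcal R:=\{r\in\mathbb R^p\mid 0<r<g(x)\text{ for some }x\in\mathcal S\}.$$

It is natural to hope that $q$ is locally d.c., that is, a difference of convex functions. For linear ratios, a quadratic $h$, and a polytope $\mathcal S$, this follows from Nouiehed et al. (2019). In general, $q$ is the restriction of a concave-convex function to a surface. Restrictions of such functions to the diagonal are called implicitly convex-concave by Cui and Pang (2021), and our characterization covers this class as well. The analogous question for separately convex functions is Tartar's trace problem, for which Kurka and Pokorný (2017) give some necessary and some sufficient conditions. We know of no earlier description of the concave-convex case by a convex control function, and of no sharp bound on its distance from the d.c. class.

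Section 2 contains the characterization. In Section 3, we prove matching upper and lower bounds for the approximation of $q$ by d.c. functions. In Section 4, we use them to count local minimizers for random numerators. Section 5 concludes the paper.

Throughout, $\mathbb B$ is the closed Euclidean unit ball, and

$$\Delta_dF(r):=F(r+d)-2F(r)+F(r-d).$$

Mollifiers are smooth and nonnegative, and a mollifier of radius $\eta$ is supported in $\eta\mathbb B$.

## 2. Characterization of the function $q$

A continuous function $q$ is d.c. precisely when $|\Delta_dq(r)|\leqslant\Delta_dD(r)$ for a continuous convex *control function* $D$; see Veselý and Zajíček (1989). By the triangle inequality, this implies

$$|\Delta_dq(r+d)-\Delta_dq(r)|\ \leqslant\ \Delta_dD(r+d)+\Delta_dD(r). \tag{3}$$

The left-hand side is a third difference of $q$. This weaker condition turns out to be the right one.

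THEOREM 2. *Let $\Omega\subset(0,\infty)^p$ be open and convex, and let $q:\Omega\to\mathbb R$ be continuous. If one of the following statements holds for all compact convex sets $K\subset\Omega$, then so do the other two.*

(a) *Some instance of* (1) *with $p$ ratios has $K\subset\mathcal R$ and a value function that equals $q$ on $K$.*

(b) *There is a function $\Phi:\mathbb R^p\times\mathbb R^p\to\mathbb R$, concave in its first and convex in its second argument, with $q(r)=\Phi(r,r)$ on $K$.*

(c) *There is a convex function $D:\mathbb R^p\to\mathbb R$ such that* (3) *holds whenever $r-d\in K$ and $r+2d\in K$.*

*The instance in* (a) *can be chosen so that $n=2p$, the set $\mathcal S$ is a box, and the $f_j$ and $g_j$ are the coordinates.*

EXAMPLE 3. Let $p=1$ and $q(r)=\sum_{i\geqslant0}4^{-i}\cos(2^i\pi r)$. The left-hand side of (3) is at most

$$\sum_{i\geqslant 0}4^{-i}\min\{8,(2^i\pi|d|)^3\}=\mathcal O(d^2),$$

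so a multiple of $r^2$ serves as $D$. Hence, on $[1,2]$, $q$ is the value function of a problem $\min\{h(y,z)+y/z\}$ over a rectangle. Its derivative is a Weierstrass function that has a finite derivative at no point (Hardy, 1916). Therefore $q$ is not d.c. on any interval.

The proof of Theorem 2 occupies the rest of this section.

### 2.1. A TWO-POINT INEQUALITY

We first express the information contained in the solutions and multipliers of (2). The argument is elementary. It is related to the representations of monotone operators by Krauss (1985) and Fitzpatrick (1988).

LEMMA 4. *Let $K\subset(0,\infty)^p$ be compact and convex, and let $q:K\to\mathbb R$. For this $K$, each of* (a) *and* (b) *is equivalent to the existence of bounded maps $u,m:K\to\mathbb R^p$ with*

$$\Big|q(s)-q(r)-\tfrac12\langle u(r)+u(s),s-r\rangle\Big|\leqslant\langle m(s)-m(r),s-r\rangle\quad\text{for all } r,s\in K. \tag{4}$$

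*If* (4) *holds, the instance in* (a) *can be given the special form stated in Theorem 2.*

Note that (4) forces $q$ to be Lipschitz continuous. It also forces $m$ to be *monotone*, meaning that the right-hand side is nonnegative.

*Proof.* With $\lambda=m+u/2$ and $t=m-u/2$, condition (4) is equivalent to

$$q(s)-q(r)\geqslant\langle\lambda(r)-t(s),s-r\rangle\quad\text{for all }r,s\in K. \tag{5}$$

Assume (a), and let $x(r)$ solve (2). By Slater's condition there is a multiplier $\lambda^0(r)\geqslant0$ with

$$h(x)+\sum_j\frac{f_j(x)}{r_j}\geqslant q(r)+\langle\lambda^0(r),g(x)-r\rangle\quad\text{for all }x\in\mathcal S. \tag{6}$$

Choose $\rho>0$ with $K+(\rho,\dots,\rho)\subset\mathcal R$. Inserting a point with $g(x)\geqslant r+(\rho,\dots,\rho)$ shows that $\lambda^0$ is bounded on $K$. Next, insert $x=x(s)$, set $t^0_j(s):=f_j(x(s))/s_j^2$, and use

$$s_j^2\Big(\frac1{r_j}-\frac1{s_j}\Big)=(s_j-r_j)+\frac{(s_j-r_j)^2}{r_j}. \tag{7}$$

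If $\gamma$ is an upper bound for all $t_j^0(s)/r_j$, we obtain

$$q(s)-q(r)\geqslant\langle\lambda^0(r)-t^0(s),s-r\rangle-\gamma|s-r|^2 .$$

This is (5) with $\lambda(r)=\lambda^0(r)+\gamma r$ and $t(s)=t^0(s)+\gamma s$.

Conversely, assume (5). Adding the same constant vector to $\lambda$ and $t$, we may suppose that both are nonnegative. Define

$$h(y,z):=\sup_{r\in K}\Big\{q(r)-\sum_j\frac{y_j}{r_j}+\langle\lambda(r),z-r\rangle\Big\},\qquad f_j:=y_j,\qquad g_j:=z_j .$$

The function $h$ is convex and Lipschitz continuous. Let $\mathcal S=[0,Y]^p\times[\alpha,\beta]^p$, where $\alpha>0$, $K\subset(\alpha,\beta)^p$, and $Y$ bounds all $s_j^2t_j(s)$.

Fix $s\in K$. The choice $r=s$ in the supremum shows that $h(y,z)+\sum_jy_j/s_j\geqslant q(s)$ whenever $z\geqslant s$. At $y_j=s_j^2t_j(s)$ and $z=s$, relations (7) and (5) give

$$h(y,z)+\sum_j\frac{y_j}{s_j}\leqslant\sup_{r\in K}\{q(r)+\langle\lambda(r)-t(s),s-r\rangle\}\leqslant q(s).$$

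Thus (a) holds with an instance of the special form.

Now assume (b). Let $\lambda(r)$ be a subgradient of $\Phi(r,\cdot)$ at $r$, and let $-t(s)$ be a supergradient of $\Phi(\cdot,s)$ at $s$. These are bounded on $K$, since finite saddle functions are locally Lipschitz continuous (Rockafellar, 1970, Theorem 35.1). Then (5) follows from

$$q(r)+\langle\lambda(r),s-r\rangle\leqslant\Phi(r,s)\leqslant q(s)+\langle t(s),s-r\rangle .$$

Finally, given (5), let $T$ be a closed ball that contains all $t(s)$, and set

$$\Phi(a,z):=\min_{v\in T}\ \sup_{r\in K}\{q(r)+\langle v,r-a\rangle+\langle\lambda(r),z-r\rangle\}.$$

This function is concave in $a$ and convex in $z$. The choices $r=s$ and $v=t(s)$ show, respectively, that $\Phi(s,s)\geqslant q(s)$ and $\Phi(s,s)\leqslant q(s)$. □

### 2.2. DOMINATION OF MONOTONE MAPS

For $p=1$, the map $m$ in (4) has a convex primitive. For $p\geqslant2$ it need not be a gradient, and this is the main obstacle to proving (c). The next theorem provides one convex function that grows at least as convexly as the primitives of $m$ along all segments.

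THEOREM 5. *Let $\Omega\subset\mathbb R^p$ be open, let $m:\Omega\to\mathbb R^p$ be bounded and monotone, and let $K\subset\Omega$ be compact and convex. There is a convex function $D:\mathbb R^p\to\mathbb R$, with Lipschitz constant at most $C(K,\Omega)\sup|m|$, such that*

$$\tau\mapsto D(r+\tau k)-\int_0^\tau\langle m(r+\sigma k),k\rangle\,d\sigma \tag{8}$$

*is convex on $[0,1]$ whenever $r\in K$ and $r+k\in K$.*

REMARK 6. We obtain $D$ from Legendre transforms of solutions of an elliptic equation. Using such an equation only at points of contact with supporting planes is the device behind the Aleksandrov–Bakelman–Pucci estimate. It also underlies the convex-envelope method of Alvarez et al. (1997).

We need two facts for an open ball $U\subset\mathbb R^p$, $p\geqslant2$. They are special cases of Theorems 13.8 and 8.16 in Gilbarg and Trudinger (1983).

(E1) Let $A$ be a smooth map from $\mathbb R^p$ to the symmetric positive definite matrices, and let $0<\alpha<1$. Suppose that all $C^{2,\alpha}(\overline U)$ solutions of

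$$\operatorname{tr}\big(A(\nabla\varphi)\nabla^2\varphi\big)=\sigma p\ \text{ in }U,\qquad\varphi=0\ \text{ on }\partial U, \tag{9}$$

for $0\leqslant\sigma\leqslant1$, obey a common bound in $C^1(\overline U)$. Then (9) with $\sigma=1$ has a solution in $C^{2,\alpha}(\overline U)$.

(E2) If $\psi\in C^2(\overline U)$ vanishes on $\partial U$ and $\operatorname{tr}\nabla^2\psi=\operatorname{div}v$ for a vector field $v\in C^1(\overline U)$, then $\sup|\psi|\leqslant C_U\sup|v|$.

*Proof of Theorem 5.* We may assume that $p\geqslant2$ and, after scaling, that $K\subset\mathbb B$ and $|m|\leqslant1$. Let $U$ be the open ball of radius 3 about the origin. Choose a smooth function $\chi$ with compact support in $\Omega$ such that $0\leqslant\chi\leqslant1$, and $\chi=1$ near $K$. Fix $\kappa>0$ with $\kappa|\nabla\chi|\leqslant\frac12$ and $\kappa C_U\leqslant\frac12$.

A monotone map is continuous almost everywhere (see Alberti and Ambrosio, 1999), so it can be mollified. For small radii $\eta$, the mollification $m_\eta$ is smooth and monotone near the support of $\chi$. Set $b:=\kappa\chi m_\eta$ and $A:=I+\operatorname{sym}b'$, where $\operatorname{sym}b'$ is the symmetric part of the Jacobian. Then

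$$|b|\leqslant\kappa\ \text{ and }\ A\succeq\tfrac12I\ \text{ on }\mathbb R^p,\qquad A\succeq\kappa\operatorname{sym}m_\eta'\ \text{ on }K. \tag{10}$$

*Step 1: solving the equation.* Let $\varphi$ solve (9) for some $\sigma\in[0,1]$. Since $2\operatorname{tr}A\geqslant p$, the maximum principle gives $|y|^2-9\leqslant\varphi(y)\leqslant0$. Hence $|\varphi(y)|\leqslant6\operatorname{dist}(y,\partial U)$.

Translates of $\varphi$ satisfy the same differential equation. Therefore $\varphi(\cdot+z)-\varphi$ satisfies a linear elliptic equation on $U\cap(U-z)$, with bounded coefficients and no term of order zero. Its boundary values are at most $6|z|$ in modulus. The maximum principle now gives $|\nabla\varphi|\leqslant6$.

By (E1), there is a solution $\varphi$ for $\sigma=1$. The function $\psi(y):=\varphi(y)-\frac12(|y|^2-9)$ vanishes on $\partial U$ and satisfies

$$\operatorname{tr}\nabla^2\psi=-\operatorname{div}\big(b(\nabla\varphi)\big).$$

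Thus $|\psi|\leqslant\frac12$ by (E2). This bound does not involve the derivatives of $m_\eta$.

*Step 2: the Legendre transform.* The function

$$D_\eta(r):=\max_{y\in\overline U}\{\langle r,y\rangle-\varphi(y)\}$$

is convex and has Lipschitz constant at most 3. Let $r\in K$. Up to a constant, the maximized expression is $-\frac12|y-r|^2-\psi(y)$. This is at least $-\frac12$ at $y=r$ and at most $-2$ on $\partial U$. So any maximizer $y$ lies in $U$, and

$$\nabla\varphi(y)=r,\qquad H:=\nabla^2\varphi(y)\succeq0,\qquad\operatorname{tr}(AH)=p,\quad\text{where }A=A(r).$$

It follows that $A^{1/2}HA^{1/2}\preceq pI$, and hence $AHA\preceq pA$. For small $k$, we use the point $y+Ak/p$ in the definition of $D_\eta(r+k)$ and get

$$\begin{aligned}D_\eta(r+k)&\geqslant D_\eta(r)+\langle y,k\rangle+\frac{k^TAk}{p}-\frac{k^TAHAk}{2p^2}-o(|k|^2)\\&\geqslant D_\eta(r)+\langle y,k\rangle+\frac{k^TAk}{2p}-o(|k|^2).\end{aligned}$$

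Together with (10), this yields, for every $k$,

$$\liminf_{\tau\to0}\ \tau^{-2}\Delta_{\tau k}D_\eta(r)\geqslant\frac\kappa p\,k^Tm_\eta'(r)k .$$

A continuous function of one variable whose lower second symmetric derivative is everywhere nonnegative is convex. Therefore (8) is convex for the pair $(p/\kappa)D_\eta$ and $m_\eta$.

*Step 3: the limit.* We have $0\leqslant D_\eta(0)\leqslant9$. Along a sequence $\eta\to0$, the functions $(p/\kappa)D_\eta$ thus converge locally uniformly to a convex function $D$ with Lipschitz constant at most $3p/\kappa$.

The function $\mu(\sigma):=\langle m(r+\sigma k),k\rangle$ is nondecreasing. Let $\sigma'<\sigma<\sigma''$. Compare $m(s)$ with $m(r+\sigma'k)$ and with $m(r+\sigma''k)$ by monotonicity. Since $m$ is bounded, all limit points of $\langle m(s),k\rangle$ as $s\to r+\sigma k$ lie in $[\mu(\sigma'),\mu(\sigma'')]$. Hence $\langle m_\eta(r+\sigma k),k\rangle\to\mu(\sigma)$ at every continuity point $\sigma\in(0,1)$ of $\mu$. The integrals in (8) converge, and convexity passes to the limit. □

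REMARK 7. Theorem 5 has a consequence outside fractional programming. Let $T$ be a set-valued monotone operator with nonempty values on an open subset of $\mathbb R^p$. Any selection $m$ of $T$ is locally bounded, so Theorem 5 applies on small balls $K$. If $r$ is interior to $K$ and $T(r)$ contains $v\neq v'$, then $\langle m(r+\sigma k),k\rangle$ jumps at $\sigma=0$ for $k=v-v'$. Thus $D$ is not differentiable at $r$.

The points where a convex function is not differentiable can be covered by countably many graphs of d.c. functions of $p-1$ variables (Zajíček, 1979). The same is therefore true of the points where $T$ is multivalued. Zajíček (1978) obtained Lipschitz graphs; see Veselý (1986) for refinements.

### 2.3. THIRD DIFFERENCES

To return from (c) to (4), we need a lemma in one variable.

LEMMA 8. *Let $Q\in C^1[0,1]$, and let $V$ be nondecreasing. Suppose that*

$$|Q(\tau+3\delta)-3Q(\tau+2\delta)+3Q(\tau+\delta)-Q(\tau)|\leqslant\delta\,\big(V(\tau+3\delta)-V(\tau)\big)$$

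*whenever $0\leqslant\tau<\tau+3\delta\leqslant1$. Then, with an absolute constant $C_0$,*

$$\big|Q(1)-Q(0)-\tfrac12(Q'(0)+Q'(1))\big|\leqslant C_0\big(V(1)-V(0)\big),$$

$$|Q'(0)|\leqslant C_0\big(\max|Q|+V(1)-V(0)\big).$$

*Proof.* A linear combination of values at equidistant nodes that vanishes on quadratics is a linear combination of consecutive third differences. The quantity

$$B(\delta):=\frac{-5Q(\delta)+8Q(2\delta)-3Q(3\delta)}{2\delta}$$

equals $Q'(0)$ if $Q$ is quadratic, and in general it tends to $Q'(0)$ as $\delta\to0$. Consequently,

$$|B(\delta)-B(2\delta)|\leqslant C\big(V(6\delta)-V(\delta)\big)$$

with an absolute constant $C$. We sum over $\delta=2^{-i}/6$, $i\geqslant0$. No point lies in more than three of the intervals $[\delta,6\delta]$, so

$$|Q'(0)-B(\tfrac13)|\leqslant3C\big(V(1)-V(0)\big).$$

This proves the second claim. By symmetry, the same bound holds for $|Q'(1)-\tilde B|$, where $\tilde B$ is the derivative at 1 of the quadratic that interpolates $Q$ at $0,\frac13,\frac23$. Finally, $Q(1)-Q(0)-\frac12(B(\frac13)+\tilde B)$ vanishes on quadratics. It is thus a fixed multiple of the third difference with nodes $0,\frac13,\frac23,1$, and the first claim follows. □

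*Proof of Theorem 2.* By Lemma 4, it suffices to show that (4) holds on all compact convex subsets of $\Omega$ if, and only if, (c) does.

Assume (4) on a compact convex neighborhood of $K$, and let $D$ be given by Theorem 5. For $r-d,\ r+2d\in K$, set $k:=\frac32d$ and $r_\tau:=r+\frac12d+\tau k$. The four nodes in (3) correspond to $\tau=\pm1$ and $\tau=\pm\frac13$. Write

$$Q(\tau):=q(r_\tau),\qquad \omega(\tau):=\langle u(r_\tau),k\rangle,\qquad\mu(\tau):=\langle m(r_\tau),k\rangle .$$

Applying (4) to the three pairs formed from $\tau-\sigma$, $\tau$, and $\tau+\sigma$ gives

$$\Big|\frac{Q(\tau+\sigma)-Q(\tau-\sigma)}{2\sigma}-\omega(\tau)\Big|\leqslant2\big(\mu(\tau+\sigma)-\mu(\tau-\sigma)\big).$$

Since $Q$ is Lipschitz continuous and $\mu$ is monotone, $Q'=\omega$ almost everywhere. For $G(\tau):=(Q(\tau)-Q(-\tau))/(2\tau)$, another use of (4) gives, for almost all $\tau\in(0,1)$,

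$$|G'(\tau)|=\frac1\tau\Big|\frac{\omega(\tau)+\omega(-\tau)}2-G(\tau)\Big|\leqslant\frac{\mu(\tau)-\mu(-\tau)}\tau .$$

The left-hand side of (3) equals $2|G(1)-G(\frac13)|$. It is therefore at most

$$6\int_{1/3}^1\big(\mu(\tau)-\mu(-\tau)\big)d\tau\leqslant6\big(D(r_1)-D(r_{1/3})-D(r_{-1/3})+D(r_{-1})\big),$$

where the inequality follows from the convexity of (8). This is (3) with the control function $6D$.

Conversely, assume (c) on $K+2\rho\mathbb B\subset\Omega$. For $\eta<\rho$, the mollifications $q^\eta$ and $D^\eta$ satisfy (3) on $K+\rho\mathbb B$. On any segment in this set, Lemma 8 applies to $q^\eta$, with $V$ the derivative of $D^\eta$ along the segment. Its first claim says that $q^\eta$ satisfies (4) with $u=\nabla q^\eta$ and $m=C_0\nabla D^\eta$. Its second claim, used on segments of length $\rho$, bounds $\nabla q^\eta$ on $K$ uniformly in $\eta$. The gradients $\nabla D^\eta$ are uniformly bounded on $K$ as well.

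By Tychonoff's theorem, these pairs of maps have a cluster point for pointwise convergence on $K$ as $\eta\to0$. Since $q^\eta\to q$, the cluster point satisfies (4). □

## 3. Approximation by d.c. functions

By Example 3, the Lipschitz property of $q$ cannot be strengthened to a d.c. decomposition. We now show that the worst-case defect is exactly one logarithm.

Let $\Lambda(\epsilon)$ be the infimum of all $\Lambda$ for which there are convex functions $F_1,F_2:\mathbb R^p\to\mathbb R$, each with Lipschitz constant at most $\Lambda$, such that

$$|q-(F_1-F_2)|\leqslant\epsilon\quad\text{on }K.$$

For functions that are only known to be Lipschitz continuous, the worst-case order of $\Lambda(\epsilon)$ is $1/\epsilon$.

THEOREM 9. (i) *Consider an instance of* (1) *with $|h|\leqslant M$ and $f_j\leqslant M$ on $\mathcal S$. Let $K$ be compact and convex with $K+\rho\mathbb B\subset\mathcal R$ for some $\rho>0$. Then*

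$$\Lambda(\epsilon)\leqslant C\log(1/\epsilon)\quad\text{for }0<\epsilon\leqslant\tfrac12,$$

*where $C$ depends only on $p$, $K$, $\rho$, and $M$.*

(ii) *For every $p$ there is an instance with $n=2p$ and $K=[1,2]^p\subset\mathcal R$ such that*

$$\Lambda(\epsilon)\geqslant\frac1{96}\log_6\frac1{576\,\epsilon}\quad\text{for all }\epsilon>0.$$

### 3.1. A SMOOTHING LEMMA

Condition (3) bounds a second difference of $q$ by second differences of $D$ with larger steps. We must convert these back to the original step, in all directions at once. For this purpose we use a logarithmic Laplace transform, as in the entropic barrier of Bubeck and Eldan (2019).

LEMMA 10. *Let $D:\mathbb R^p\to\mathbb R$ be convex with Lipschitz constant $L$, and suppose that the domain of its conjugate $D^*$ has interior points. For every $\eta>0$, the function*

$$E_\eta(r):=\eta\log\int\exp\Big(\frac{\langle v,r\rangle-D^*(v)}\eta\Big)dv$$

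*is convex with Lipschitz constant at most $L$. If $\Delta_kD(r)\geqslant\eta$, then*

$$\Delta_{\theta k}E_\eta(r)\geqslant2^{-p-12}\theta^2\eta\quad\text{for }0\leqslant\theta\leqslant1 .$$

*Proof.* The domain of $D^*$ lies in $L\mathbb B$, and $D^*\geqslant-D(0)$. Hence the integral is finite and positive, and the Lipschitz bound holds. Convexity follows from Hölder's inequality.

Let $\mathsf P$ be the probability measure with density proportional to $e^{-W}$, where

$$W(v):=\frac{D(r)+D^*(v)-\langle v,r\rangle}{\eta}\geqslant0 .$$

Choose $v_0\in\partial D(r)$, so that $W(v_0)=0$. After replacing $k$ by $-k$ if necessary, we have $D(r+k)-D(r)-\langle v_0,k\rangle\geqslant\eta/2$. Set $Z(v):=\langle v-v_0,k\rangle/\eta$. Every $v\in\partial D(r+k)$ satisfies $Z(v)\geqslant\frac12$ and

$$W(v)=\frac{D(r)-D(r+k)+\langle v,k\rangle}{\eta}\leqslant Z(v).$$

Since $W$ is convex, the segment from $v_0$ to $v$ contains a point $v_1$ with $Z(v_1)=\frac12$ and $W(v_1)\leqslant\frac12$.

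Let $J$ be any closed interval of length $\frac18$, and let $X:=Z^{-1}(J)$. For some $i\in\{0,1\}$, the distance from $Z(v_i)$ to $J$ exceeds $\frac18$. Then $X':=\frac12(X+v_i)$ is disjoint from $X$. From $W(\frac12(v+v_i))\leqslant W(v)+\frac14$ we get $\mathsf P(X')\geqslant2^{-p-1}\mathsf P(X)$. Hence $1-\mathsf P(X)\geqslant2^{-p-2}$.

It follows that two independent copies $Z,Z'$ differ by more than $\frac1{16}$ with probability at least $2^{-p-2}$. Therefore

$$\Delta_{\theta k}E_\eta(r)=\eta\log\mathsf E\cosh\big(\theta(Z-Z')\big)\geqslant\eta\log\big(1+2^{-p-11}\theta^2\big)\geqslant2^{-p-12}\theta^2\eta.\qquad\square$$

### 3.2. THE UPPER BOUND

*Proof of Theorem 9*(i). All constants below depend only on $p$, $K$, $\rho$, and $M$. Set $\rho':=\rho/8$ and $K_1:=K+\rho'\mathbb B$.

The proof of Lemma 4 bounds $m$ on $K+4\rho'\mathbb B$ by such a constant. Theorem 5 and the proof of Theorem 2 then give a control function $D$ for (3) on $K+2\rho'\mathbb B$, whose Lipschitz constant $L$ is again such a constant. We may assume that $D$ contains the Euclidean norm as a summand, so that Lemma 10 applies.

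Every function $F$ satisfies $\Delta_{2d}F(r)=\Delta_dF(r+d)+2\Delta_dF(r)+\Delta_dF(r-d)$. Two applications of (3) thus give

$$|\Delta_{2d}q(r)-4\Delta_dq(r)|\leqslant\Delta_{2d}D(r)\quad\text{if } r\pm2d\in K+2\rho'\mathbb B. \tag{11}$$

Let $r\pm d\in K_1$ with $d\neq0$. Let $N\geqslant0$ be the largest integer with $2^N|d|\leqslant\rho'$, or $N=0$ if there is none. In both cases $4^{-N}\leqslant4|d|^2/\rho'^2$. As in the classical proof of Marchaud's inequality, we apply (11) to $d,2d,\dots,2^{N-1}d$. Since $q$ is bounded, we obtain

$$|\Delta_dq(r)|\leqslant C_1|d|^2+\sum_{i=1}^N4^{-i}\delta_i,\qquad\delta_i:=\Delta_{2^id}D(r)\leqslant2L\rho'. \tag{12}$$

The terms with $\delta_i<\epsilon$ add up to less than $\epsilon$. For each other term there is an integer $l\geqslant0$ with $2^l\epsilon\leqslant\delta_i<2^{l+1}\epsilon$. Convexity of $D$ gives $\delta_{i+1}\geqslant2\delta_i$, so different terms have different values of $l$. Lemma 10 with $k=2^id$ and $\theta=2^{-i}$ yields

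$$4^{-i}\delta_i\leqslant2^{p+13}\Delta_dE_{2^l\epsilon}(r).$$

Now define the convex function

$$F_2(r):=\frac{C_1}2|r|^2+2^{p+13}\sum_{l\geqslant0:\ 2^l\epsilon\leqslant2L\rho'}\big(E_{2^l\epsilon}(r)-E_{2^l\epsilon}(0)\big).$$

On $K_1$, its values and its Lipschitz constant are $\mathcal O(\log(1/\epsilon))$. By (12), the function $G:=q+F_2$ satisfies $\Delta_dG(r)\geqslant-\epsilon$ whenever $r\pm d\in K_1$.

We finish with an approximate-convexity argument in the manner of Hyers and Ulam (1952). On a segment in $K_1$, let $e$ be the largest excess of $G$ over its chord. Take the second difference that is centered at a maximizer and reaches the nearer endpoint. It gives $2e\leqslant e+\epsilon$, so $e\leqslant\epsilon$. By induction, $G$ satisfies Jensen's inequality for $p+1$ points up to an error $p\epsilon$. By Carathéodory's theorem, the convex envelope $F_1$ of $G$ on $K_1$ satisfies

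$$G-p\epsilon\leqslant F_1\leqslant G .$$

In particular, $|F_1|=\mathcal O(\log(1/\epsilon))$ on $K_1$, so its Lipschitz constant on $K$ has the same order. Both $F_1$ and $F_2$ extend from $K$ to convex functions on $\mathbb R^p$ with the same Lipschitz constants. Replacing $\epsilon$ by $\epsilon/p$ completes the proof. □

### 3.3. A WORST-CASE EXAMPLE

Let $w:[0,1]\to[-1,2]$ be the continuous function with $w(0)=0$, $w(1)=1$, and

$$w\Big(\frac\tau3\Big)=-\frac{w(\tau)}2,\qquad w\Big(\frac{1+\tau}3\Big)=2\tau-\frac12,\qquad w\Big(\frac{2+\tau}3\Big)=\frac32-\frac{w(\tau)}2$$

for $0\leqslant\tau\leqslant1$. It exists by the contraction principle.

In the construction of the Cantor set, generation $i\geqslant0$ consists of $2^i$ intervals of length $3^{-i}$. On each of them, $w$ is a constant plus a rescaled copy of itself multiplied by $(-\frac12)^i$. We call their middle thirds the *gaps* of generation $i$. Such a gap has length $\ell_i:=3^{-i-1}$, and $w$ is affine on it with increment $2(-\frac12)^i$. Let $\Gamma$ denote the Cantor function.

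LEMMA 11. *For $0\leqslant\alpha<\beta\leqslant1$ there is an affine function $a$ with $|w-a|\leqslant14\,(\Gamma(\beta)-\Gamma(\alpha))$ on $[\alpha,\beta]$.*

*Proof.* Rescale the smallest interval of the construction that contains $[\alpha,\beta]$ to $[0,1]$. Both sides of the claim change by the same factor, so we may assume that $\alpha<\frac23$ and $\beta>\frac13$. Let $a$ be the affine function, of slope 6, that equals $w$ on $[\frac13,\frac23]$.

If $\alpha<\frac13$, choose $i\geqslant1$ with $3^{-i-1}<\frac13-\alpha\leqslant3^{-i}$. Then $[\alpha,\frac13]$ lies in an interval of generation $i$ and contains one of generation $i+1$. On $[\alpha,\frac13]$ we thus have

$$|w-a|\leqslant3\cdot2^{-i}+6\cdot3^{-i}\leqslant7\cdot2^{-i}\leqslant14\big(\Gamma(\tfrac13)-\Gamma(\alpha)\big).$$

If $\beta>\frac23$, the interval $[\frac23,\beta]$ is treated in the same way. □

*Proof of Theorem 9*(ii). On $K=[1,2]^p$, set

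$$q(r):=\sum_{j=1}^pq_1(r_j),\qquad q_1(s):=\frac1{12}\int_0^{s-1}\big(1+w(\tau)\big)\,d\tau. \tag{13}$$

The trapezoidal rule is exact for affine functions. By Lemma 11, condition (4) therefore holds with $u=\nabla q$ and $m_j(r)=\frac{28}{12}\Gamma(r_j-1)$. By Lemma 4, $q$ is the value function on $K$ of an instance with $n=2p$.

From now on, gaps are shifted to $[1,2]$. Let $F_1,F_2$ be as in the definition of $\Lambda(\epsilon)$, with Lipschitz constants at most $\Lambda$, and restrict all functions to an edge of $K$.

On a gap of generation $i$, the second difference of $q_1$ at the midpoint with step $\ell_i/2$ has modulus $2^{-i}\ell_i/24$. Suppose that $\epsilon\leqslant6^{-i}/576$. Then the corresponding second difference of $F_1-F_2$ has modulus at least

$$2^{-i}\ell_i/24-4\epsilon\geqslant2^{-i}\ell_i/48,$$

and so does that of $F_1+F_2$. The slope of $F_1+F_2$ must therefore increase by at least $2^{-i}/24$ inside the gap.

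All gaps are disjoint, so each such generation contributes at least $\frac1{24}$ to the total increase of this slope. The total increase is at most $4\Lambda$, and at least $\log_6(1/(576\epsilon))$ generations qualify. □

## 4. Local minimizers for random numerators

The experiments of Freund and Jarre (2001) suggest that random data lead to few local minimizers of $q$. We make this precise in a model where only the constant terms of the numerators are random and all other data are arbitrary.

Replace $f_j$ by $f_j+c_j$, where $c$ is uniformly distributed on $[0,1]^p$. The value function becomes

$$q_c(r)=q(r)+\sum_{j=1}^p\frac{c_j}{r_j}.$$

A nonempty compact set $X\subset K$ is called an *$\epsilon$-well* if $\min_Xq_c<\min_{\partial X}q_c-\epsilon$. Each well contains a local minimizer in its interior. Let $N_\epsilon(c)$ be the largest number of $\epsilon$-wells with pairwise disjoint interiors. This function of $c$ is lower semicontinuous and hence measurable. Lipschitz continuity alone gives only $N_\epsilon=\mathcal O(\epsilon^{-p})$.

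THEOREM 12. *Under the hypotheses of Theorem 9*(i),

$$\mathsf E\,N_\epsilon\leqslant C\log^p(1/\epsilon)\quad\text{for }0<\epsilon\leqslant\tfrac12,$$

*where $C$ depends only on $p$, $K$, $\rho$, and $M$, and in particular not on $n$. For the instance* (13),

$$\mathsf E\,N_\epsilon\geqslant\Big(\frac1{36}\log_6\frac1{324\,\epsilon}\Big)^p\quad\text{for }0<\epsilon<\tfrac1{324}.$$

*Proof.* By Theorem 9(i) and mollification, there are smooth convex functions $F_1,F_2$, with Lipschitz constants at most $\Lambda=C_2\log(1/\epsilon)$, such that $F:=F_1-F_2$ is within $\epsilon/2$ of $q$ on $K$. The interior of each well then contains a local minimizer $r$ of $F(r)+\sum_jc_j/r_j$. The optimality conditions at $r$ read

$$c=T(r):=\big(r_j^2\,\partial_jF(r)\big)_{j=1}^p,\qquad H(r):=\nabla^2F(r)+\operatorname{diag}\Big(\frac{2\,\partial_jF(r)}{r_j}\Big)\succeq0 .$$

The Jacobian of $T$ is $\operatorname{diag}(r_j^2)H(r)$. On $K$ we have $H\preceq\nabla^2F_1+\gamma\Lambda I$, where $\gamma>0$ depends only on $K$. The area formula gives

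$$\mathsf E\,N_\epsilon\leqslant\int_{\{r\in K\,\mid\,H(r)\succeq0\}}\det T'(r)\,dr\leqslant C_3\int_K\det\big(\nabla^2F_1+\gamma\Lambda I\big)\,dr .$$

The last integral is the volume of the image of $K$ under the injective map $r\mapsto\nabla F_1(r)+\gamma\Lambda r$. This image lies in a ball of radius $\mathcal O(\Lambda)$, which proves the upper bound.

For the lower bound, first let $p=1$. Note that $0\leqslant q_1'\leqslant\frac14$. On a gap of even generation $i$, we have $q_1''=2^{-i}/(6\ell_i)$. As $s$ runs through the middle third of the gap, $c=s^2q_1'(s)$ runs through a subinterval of $[0,1]$ of length at least $2^{-i}/18$.

For such a value of $c$, the point $s$ is stationary for $q_c$, and $q_c''\geqslant q_1''$ on the gap. At both ends of the gap, $q_c$ thus exceeds $q_c(s)$ by at least

$$\frac12\cdot\frac{2^{-i}}{6\ell_i}\Big(\frac{\ell_i}3\Big)^2=\frac{6^{-i}}{324}.$$

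Hence every even generation with $6^{-i}>324\epsilon$ contributes at least $\frac1{18}$ to the expected number of closed gaps that are $\epsilon$-wells. There are at least $\frac12\log_6(1/(324\epsilon))$ such generations.

For general $p$, the function $q_c$ is separable, so products of one-dimensional $\epsilon$-wells are $\epsilon$-wells. The claim follows from the independence of the $c_j$. □

## 5. Conclusions

On compact convex sets of strictly feasible parameters, the value functions of the sum-of-ratios problem are described exactly by the third-difference condition (3). No stronger local property follows from Assumption 1. These functions miss the d.c. class by one logarithm in the worst case. With random constants in the numerators, the worst-case expected number of wells deeper than $\epsilon$ has the order $\log^p(1/\epsilon)$.

Our examples use a general convex function $h$, and restricted classes such as quadratic data can behave better. We have not optimized the dependence of the constants on $p$, and the results do not cover the boundary of $\mathcal R$.
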